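# Nesterov Momentum in Nonconvex Optimization: Sharp Learning Rate Limits and the Four-Derivative Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Global guarantees for unmodified Nesterov momentum on nonconvex objectives require a learning rate proportional to $1-\beta$, where $\beta$ is the momentum. They therefore say nothing about Nesterov's original schedule, in which $\beta$ tends to one and whose convergence to critical points was left open by Li and Lin (2015). We determine, up to absolute constants, the largest learning rate that guarantees stationarity when the objective has a bounded initial sublevel set and Hölder smoothness of order $p\in[2,4]$. It scales as $(1-\beta)^{2-p/2}$. With a Lipschitz third derivative, a single learning rate gives the $O(1/T)$ rate of gradient descent for every momentum sequence in $[0,1]$. With any lower order of smoothness, no learning rate is safe for the original schedule, and we find the exact order of the gradient norm at which bounded runs can stall. The upper bounds extend the Lyapunov analysis that Chae and Kim developed for Schedule-Free methods. The lower bounds hold in dimension three, on open sets of initial points.

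## 1 Introduction

Most first-order methods applied in machine learning to the problem
$$\min_{x\in\mathbb R^d} f(x)$$
use momentum. Nesterov's method [16] starts from $x_{-1}=x_0$ and iterates
$$y_k=x_k+\beta_k(x_k-x_{k-1}),\qquad x_{k+1}=y_k-\gamma\nabla f(y_k),\tag{1}$$
with a learning rate $\gamma>0$ and momentum coefficients $\beta_k\in[0,1]$. Its optimal rate on convex functions is obtained with $\beta_k\to1$, for instance with $\beta_k=k/(k+3)$ or the FISTA schedule [3]. In deep learning, the momentum is usually a constant close to one or is increased towards such a constant [19].

Nonconvex theory covers this regime poorly. If $\bar\beta=\sup_k\beta_k$, the standard descent argument needs $\bar\beta<(1+\gamma L)^{-1/2}$ on an $L$-smooth function [20]. This forces $\gamma\lesssim(1-\bar\beta)/L$ and excludes the original schedule. Li and Lin [14] pointed out that it was unknown whether the usual accelerated method reaches critical points of nonconvex functions, and they added a monitoring step to obtain a guarantee. Later methods similarly restart, safeguard or randomize the momentum.

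We study (1) without such changes and ask how large the learning rate may be for a given momentum. The answer depends on how many derivatives the objective has.

### 1.1 Our Contributions

Let $L$ bound the Hessian, let $M$ be the Hölder constant of order $p$, and let $R$ measure the initial sublevel set. Precise definitions are in Section 1.2. Put
$$\theta=2-\frac p2,\qquad \Lambda=MR^{p-2},\qquad \gamma_*=\max\left\{\frac{1-\bar\beta}{L},\ \min\left\{\frac1L,\ \frac{(1-\bar\beta)^{\theta}}{\Lambda}\right\}\right\},\tag{2}$$
with $0^0=1$.

- We construct a Lyapunov potential that does not depend on the momentum. For $\gamma\le c\gamma_*$, it gives bounded iterates and $\sum_k\|\nabla f(y_k)\|^2\le4(f(x_0)-f^*)/\gamma$, in every dimension.

- We prove a matching converse. If $\beta_k\to\bar\beta$ and $\gamma\ge C\gamma_*$, the gradients can stay bounded away from zero on an open set of initial points.

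- For the original schedule, this answers the question of Li and Lin. The answer is negative in general, and it becomes positive at small learning rates once $\nabla^3f$ is locally Lipschitz. One coercive function, belonging to $C^{3,\nu}$ for every $\nu<1$, defeats every rational learning rate.

- For $p<4$ and $\beta_k\to1$, we show that the worst residual gradient norm of a bounded run has order $\gamma^{(p-2)/(4-p)}$.

When $\Lambda=L$, the integer cases are as follows, up to absolute constants.

| Smoothness | Largest safe learning rate | Residual gradient for $\beta_k\to1$ and small $\gamma$ |
|---|---|---|
| Bounded Hessian | $(1-\bar\beta)/L$ | $LR$ |
| Lipschitz Hessian | $\sqrt{1-\bar\beta}/L$ | $\gamma L^2R$ |
| Lipschitz third derivative | $1/L$ | $0$ |

### 1.2 Problem Settings

We write $B_R$ for the closed Euclidean ball of radius $R$ about the origin. Derivatives are measured in the operator norm of multilinear forms. Fix $p\in[2,4]$ and $L,M,R>0$. Set $j=2$ if $p\le3$, and $j=3$ otherwise.

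**Assumption 1.1 (Smoothness of order $p$).** The function $f$ is $C^j$, and for all $x,y\in B_R$,
$$\|\nabla^2f(x)\|\le L,\qquad \|\nabla^jf(x)-\nabla^jf(y)\|\le M\|x-y\|^{p-j}.$$

**Assumption 1.2 (Bounded sublevel set).** The set $\{f\le f(x_0)\}$ is contained in $B_{R/2}$.

We write $f^*=\min f$ and $\Delta=f(x_0)-f^*$. Derivative bounds are needed only on a ball, so every coercive $C^4$ function satisfies both assumptions with $p=4$ and suitable constants. This includes any nonnegative smooth training loss with weight decay. Nothing is assumed about the critical points.

Throughout, $\varepsilon=10^{-4}$. We have not optimized constants.

## 2 Related Work

**Unmodified Nesterov Momentum.** Wen, Chen and Pong [20] establish descent under the momentum bound quoted above. Josz, Lai and Li [12] prove convergence of the iterates for semialgebraic objectives, with a fixed momentum below one and a learning rate that depends on it. Dixit, Gürbüzbalaban and Bajwa [6] prove saddle avoidance for time-varying momentum, while their global convergence guarantee takes $\beta_k\le1/\sqrt2$. None of these results establishes global stationarity when $\beta_k\to1$.

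**Modified Accelerated Methods.** Ghadimi and Lan [7] treat nonconvex objectives with their own parameter choices in a three-sequence scheme. Under a Lipschitz Hessian, negative curvature steps [4, 11], restarts [15] and randomized parameters [10] give a better dependence on the target accuracy than gradient descent. We do not improve those complexity bounds. Our subject is the range of parameters in which (1) itself works.

**Lyapunov Functions at the Gradient Location.** Our starting point is the analysis of Schedule-Free methods by Chae and Kim [5]. They evaluate $f$ at the point where the gradient is queried and add a multiple of the squared gap between the other two sequences. The weight is chosen, following an ODE, to cancel the cross term. Descent then survives even when the averaging rate tends to zero. Related energies occur for dynamics with Hessian damping [1, 2, 18] and for continuized momentum [10].

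**Modified Energies and Cycles.** We use two further classical tools: modified energies of symplectic integrators [9], and the integration by parts behind a Gagliardo–Nirenberg inequality [17]. Verlet energies were recently applied to heavy ball on strongly convex functions [21]. Cycles are a known obstruction for heavy ball [13], and our regular polygons follow Goujaud, Taylor and Dieuleveut [8]. Here we must also control four derivatives as the period grows, and reach the cycle from rest.

## 3 A Continuous-Time Model of Nesterov Momentum

This section motivates the potential. No later proof relies on it.

With $m_k=y_k-x_k$, the method reads
$$y_{k+1}-y_k=m_{k+1}-\gamma\nabla f(y_k),\qquad m_{k+1}=\beta_{k+1}\big(m_k-\gamma\nabla f(y_k)\big).$$
Take time $t=k\sqrt\gamma$, velocity $v=m/\sqrt\gamma$ and friction $\alpha=(1-\beta)/\sqrt\gamma$. This suggests the model
$$\dot y=v-\sqrt\gamma\,\nabla f(y),\qquad \dot v=-\nabla f(y)-\alpha(t)v.\tag{3}$$
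As in the Schedule-Free ODE of [5], the gradient location moves by a memory term plus a direct gradient step. The same cancellation applies, and differentiation gives the following identity.

**Proposition 3.1.** *Along solutions of (3),*
$$\frac{d}{dt}\Big(f(y)+\tfrac12\|v\|^2\Big)=-\sqrt\gamma\,\|\nabla f(y)\|^2-\alpha(t)\|v\|^2.$$

The model thus dissipates energy without convexity and without friction. Any failure of (1) to do so comes from discretization.

For Schedule-Free methods, the discretization error from the memory term is quadratic in the averaging rate and can be absorbed [5]. For (1), a step of length $r$ incurs an error of order $Lr^2$, while friction pays only $(1-\beta)r^2/\gamma$. Comparing the two gives the classical restriction.

Two observations improve this comparison. First, correction terms reduce the error to order $Mr^p$. Second, a fast trajectory confined to a ball must turn, and turning requires a gradient. Up to boundary terms, $\int\|\dot y\|^4\le9R^2\int\|\ddot y\|^2$. The gradient term therefore supplies additional dissipation of order $r^4/(\gamma R^2)$.

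## 4 Convergence Guarantees for Nesterov Momentum

### 4.1 A Lyapunov Potential for All Momentum Sequences

Write $g_k=\nabla f(y_k)$ and $H_k=\nabla^2f(y_k)$. For $k\ge1$, let $d_k=y_k-y_{k-1}$ and $w_k=(y_k+y_{k-1})/2$, and define
$$\begin{aligned}V_k={}&f(y_k)+\frac{\|y_k-x_k\|^2}{2\gamma}-\frac12\langle g_k,d_k\rangle+\frac1{12}\langle H_kd_k,d_k\rangle\\&+\frac\gamma{24}\|g_{k-1}\|^2-\frac{5\varepsilon}{\gamma R^2}\|d_k\|^2\langle d_k,w_k\rangle.\end{aligned}\tag{4}$$
The first two terms come from Proposition 3.1, and the next two correct the discretization. The fifth ensures a convenient lower bound, and the last accounts for confinement. Since $x_k=y_{k-1}-\gamma g_{k-1}$, the potential is a continuous function of $(y_{k-1},y_k)$ alone.

**Proposition 4.1.** *Suppose that Assumption 1.1 holds and $\gamma\max\{L,\Lambda\}\le\varepsilon$. If $y_{k-1},y_k\in B_R$, then*
$$V_k\ge f(w_k)+\frac{\|d_k\|^2}{30\gamma}.\tag{5}$$
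*If also $y_{k+1}\in B_R$, then with $r_k=\max\{\|d_k\|,\|d_{k+1}\|\}$,*
$$V_{k+1}-V_k\le-\frac\gamma4\|g_k\|^2+\left[Mr_k^p-\frac\varepsilon\gamma\Big((1-\beta_{k+1})r_k^2+\frac{r_k^4}{R^2}\Big)\right].\tag{6}$$

The proof is in Appendix B. In the bracket, friction controls short steps and confinement controls long ones. Asking that they together control all step lengths produces the exponent $\theta$.

### 4.2 Convergence Rates

**Theorem 4.2.** *Suppose that Assumptions 1.1 and 1.2 hold, that $\beta_k\in[0,\bar\beta]$ for some $\bar\beta\le1$, and that*
$$0<\gamma\le\varepsilon\min\left\{\frac1L,\frac{(1-\bar\beta)^\theta}{\Lambda}\right\}.\tag{7}$$
*Then all iterates lie in $B_R$, and*
$$\sum_{k=0}^\infty\|\nabla f(y_k)\|^2\le\frac{4\Delta}\gamma,\qquad\sum_{k=1}^\infty\|\nabla f(x_k)\|^2\le\frac{5\Delta}\gamma.\tag{8}$$
*In particular, every cluster point is critical, and $\min_{k<T}\|\nabla f(y_k)\|^2\le4\Delta/(\gamma T)$.*

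The proof is in Appendix C. The momentum need not be monotone and may depend on the iterates. For $p=4$, condition (7) does not involve it.

**Corollary 4.3.** *Let $f$ be coercive and $C^3$, with $\nabla^3f$ locally Lipschitz. For each bounded set of initial points there is $\gamma_0>0$ such that (8) holds for all $\gamma\in(0,\gamma_0]$ and all momentum sequences in $[0,1]$.*

## 5 Nesterov Momentum Can Be Captured by Cycles

The three terms in the bracket of (6) can be balanced by an actual trajectory. Take $\gamma=1$ and a quadratic bowl of curvature about $\omega^2$. If $1-\beta\le\omega^2$, an iterate circling the bowl at unit radius moves about $\omega$ per step and loses energy of order $\omega^4$. A ripple of wavelength $\omega$ and height $\omega^4$ restores this energy, provided that each step lands at the same phase of the ripple. Its Hölder constant of order $p$ is about $\omega^{4-p}$.

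It remains to enter this motion from rest. We regard (1) as a nonautonomous dynamical system and use a third coordinate as a clock. The clock waits until $\beta_k$ is near its limit, sets the other two coordinates rotating, and is then trapped by the potential (4). Appendix D gives the construction and the proofs for this section.

**Proposition 5.1.** *There are absolute constants $N_0,C_0,R_0\ge1$ with the following property. Let $N\ge N_0$ be an integer, $\omega=2\pi/N$, and $b\in[1-\omega^2,1]$. There is a coercive $F\in C^\infty(\mathbb R^3)$ with $F(0)=0$, $\nabla F(0)=0$ and*
$$\sup_x\|\nabla^iF(x)\|\le C_0\omega^{4-i},\qquad i=2,3,4.\tag{9}$$
*For every sequence $\beta_k\in[0,1]$ tending to $b$, there is a nonempty open set of points $x_0$ such that $\{F\le F(x_0)\}\subset B_{R_0/2}$ and the run of (1) on $F$ with $\gamma=1$ stays in $B_{R_0/2}$ and satisfies*
$$\min\{\|\nabla F(x_k)\|,\|\nabla F(y_k)\|\}\ge\omega^2/2\quad\text{for all large }k.$$

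Together with Theorem 4.2, this gives our main result.

**Theorem 5.2.** *There are absolute constants $c,C>0$ such that the following holds for all $p\in[2,4]$ and $L,M,R,\gamma>0$. Let $\beta_k\in[0,\bar\beta]$ converge to $\bar\beta\le1$, and define $\gamma_*$ by (2).*

1. *If $\gamma\le c\gamma_*$, then (8) holds whenever Assumptions 1.1 and 1.2 do.*
2. *If $\gamma\ge C\gamma_*$, there are $f\in C^\infty(\mathbb R^3)$ and a nonempty open set of initial points for which both assumptions hold, but*
$$\liminf_k\|\nabla f(x_k)\|>0,\qquad\liminf_k\|\nabla f(y_k)\|>0.$$

If $\bar\beta=1$ and $p<4$, then $\gamma_*=0$, so the second statement applies to every learning rate. The failure also occurs when the objective is fixed first.

**Corollary 5.3.** *There is a coercive $f:\mathbb R^3\to\mathbb R$ with bounded Hessian, whose third derivative is $\nu$-Hölder for every $\nu<1$, with the following property. For every rational $\gamma>0$ and every sequence $\beta_k\to1$ in $[0,1]$, a nonempty open set of initial points in $B_1$ produces bounded iterates with no critical cluster point.*

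Hence the Lipschitz condition in Corollary 4.3 cannot be replaced by any weaker Hölder condition.

## 6 Further Discussions on Objectives with Fewer Derivatives

For $p<4$, we can also quantify how far from stationarity a bounded run may remain.

**Theorem 6.1.** *Let $2\le p<4$ and $\gamma\max\{L,\Lambda\}\le\varepsilon$. Under Assumptions 1.1 and 1.2, every run with $\beta_k\in[0,1]$ and $y_k\in B_R$ for all $k$ satisfies*
$$\frac1T\sum_{k<T}\|\nabla f(y_k)\|^2\le\frac{4\Delta}{\gamma T}+\frac{R^2}{\gamma^2}\Big(\frac{\gamma\Lambda}\varepsilon\Big)^{2/\theta}.$$
*Conversely, if $\Lambda\le L$ and $\beta_k\to1$, there is such a run with*
$$\liminf_k\|\nabla f(y_k)\|^2\ge\frac{R^2}{\gamma^2}(c'\gamma\Lambda)^{2/\theta},$$
*where $c'>0$ is an absolute constant.*

The proof is in Appendix E. With only a bounded Hessian, reducing the learning rate does not reduce the worst residual gradient. With a Lipschitz Hessian, the residual has order $\gamma M^2R^3$. The exponent of $\gamma$ tends to infinity as $p$ approaches four.

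## 7 Conclusion

We determined the order of the largest learning rate at which Nesterov momentum is guaranteed to approach stationarity, for every limiting momentum and every order of smoothness from two to four. The dependence on the momentum disappears exactly at a Lipschitz third derivative.

Our guarantees concern gradients and cluster points, and do not assert that the iterates have a single limit. The counterexamples apply to FISTA by taking a zero regularizer, but the positive results cover only smooth objectives with exact gradients. Proximal and stochastic versions remain open, as do the best constants.

## Appendix A. Useful Lemmata

Replacing $f$ by $x\mapsto\gamma R^{-2}f(Rx)$ divides the iterates by $R$ and multiplies $V_k$ by $\gamma/R^2$. It changes $(\gamma,R,L,M)$ into $(1,1,\gamma L,\gamma\Lambda)$. In Appendices A–C we therefore assume
$$\gamma=R=1,\qquad L,M\le\varepsilon.$$

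**Lemma A.1.** *For $y,y+d\in B_1$, let $\phi(t)=f(y+td)$ and*
$$\varrho=\phi(1)-\phi(0)-\tfrac12\big(\phi'(0)+\phi'(1)\big)+\tfrac1{12}\big(\phi''(1)-\phi''(0)\big).$$
*Then $|\varrho|\le\frac13M\|d\|^p$.*

*Proof.* Integration by parts gives
$$\varrho=\tfrac1{12}\big(\phi''(1)-\phi''(0)\big)-\int_0^1\big(t-\tfrac12\big)\phi''(t)\,dt.$$
This expression vanishes when $\phi''$ is affine. We may thus subtract from $\phi''$ its Taylor polynomial of degree $j-2$ at zero. The remainder vanishes at zero and is bounded by $M\|d\|^p$. Hence $|\varrho|\le(\frac1{12}+\frac14)M\|d\|^p$. ∎

**Lemma A.2.** *If $p>3$, then $\|\nabla^3f\|\le3\varepsilon$ on $B_1$.*

*Proof.* For a unit vector $v$, we have $\nabla^2f(v)-\nabla^2f(-v)=\int_{-1}^1\nabla^3f(tv)[v]\,dt$. Therefore $2\|\nabla^3f(0)[v]\|\le2L+2M$. A further application of the Hölder bound gives $\|\nabla^3f\|\le L+2M$ on $B_1$. ∎

**Lemma A.3.** *Let $\Psi_k=\|d_k\|^2\langle d_k,w_k\rangle$ and $a=d_{k+1}-d_k$. If $y_k\in B_1$, then*
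$$\Psi_{k+1}-\Psi_k\ge\tfrac14r_k^4-9\|a\|^2.$$

*Proof.* Since $w_{k+1}=y_k+d_{k+1}/2$ and $w_k=y_k-d_k/2$,
$$\Psi_{k+1}-\Psi_k=\tfrac12\big(\|d_{k+1}\|^4+\|d_k\|^4\big)+\big\langle\|d_{k+1}\|^2d_{k+1}-\|d_k\|^2d_k,\ y_k\big\rangle.$$
The map $d\mapsto\|d\|^2d$ is $3r_k^2$-Lipschitz on $B_{r_k}$. The right side is thus at least $\frac12r_k^4-3r_k^2\|a\|$, and $3r_k^2\|a\|\le\frac14r_k^4+9\|a\|^2$. ∎

## Appendix B. Lyapunov Descent Lemma for Nesterov Momentum

*Proof of Proposition 4.1.* Put
$$E_k=f(y_k)+\tfrac12\|m_k\|^2-\tfrac12\langle g_k,d_k\rangle+\tfrac1{12}\langle H_kd_k,d_k\rangle,$$
so that $V_k=E_k+\frac1{24}\|g_{k-1}\|^2-5\varepsilon\Psi_k$.

**The lower bound.** The quantity $f(y_k)-\frac12\langle g_k,d_k\rangle$ differs from $f(w_k)$ by at most $\frac\varepsilon8\|d_k\|^2$. Also $\|H_k\|\le\varepsilon$ and $|\Psi_k|\le2\|d_k\|^2$. Hence
$$\Big|V_k-f(w_k)-\tfrac12\|m_k\|^2-\tfrac1{24}\|g_{k-1}\|^2\Big|\le11\varepsilon\|d_k\|^2.\tag{10}$$
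Because $d_k=m_k-g_{k-1}$, Cauchy–Schwarz gives $\|d_k\|^2\le26\big(\frac12\|m_k\|^2+\frac1{24}\|g_{k-1}\|^2\big)$. Now (5) follows from $\frac1{26}-11\varepsilon\ge\frac1{30}$.

**An exact identity.** Abbreviate $\beta=\beta_{k+1}$, $g=g_k$, $g_-=g_{k-1}$ and $r=r_k$. Let $u=x_{k+1}-x_k$ and $\delta=(1-\beta)u$. The update rule gives
$$m_k=u+g,\qquad m_{k+1}=\beta u,\qquad d_k=u+g-g_-,\qquad d_{k+1}=\beta u-g.$$
Consequently,
$$d_{k+1}+d_k=2u-\delta-g_-,\qquad a=d_{k+1}-d_k=-\delta-2g+g_-.$$
Let $\varrho$ be the remainder in Lemma A.1 for the segment from $y_k$ to $y_{k+1}$. The terms involving $g_{k+1}$ and $H_{k+1}$ cancel in $E_{k+1}-E_k$, leaving
$$\begin{aligned}E_{k+1}-E_k={}&\tfrac12\langle g,d_{k+1}+d_k\rangle+\tfrac12\big(\|m_{k+1}\|^2-\|m_k\|^2\big)\\&+\tfrac16\langle H_kd_k,a\rangle+\tfrac1{12}\langle H_ka,a\rangle+\varrho.\end{aligned}$$
In the first line, $\langle g,u\rangle$ cancels as in Proposition 3.1. That line equals
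$$-\tfrac{1-\beta^2}2\|u\|^2-\tfrac12\|g\|^2-\tfrac12\langle g,g_-\rangle-\tfrac12\langle g,\delta\rangle.$$
Define $e$ by $H_kd_k=g-g_-+e$, and note that
$$\tfrac16\langle g-g_-,a\rangle=-\tfrac13\|g\|^2+\tfrac12\langle g,g_-\rangle-\tfrac16\|g_-\|^2-\tfrac16\langle g-g_-,\delta\rangle.$$
The products $\langle g,g_-\rangle$ also cancel. We obtain
$$E_{k+1}-E_k=-\tfrac56\|g\|^2-\tfrac16\|g_-\|^2-\tfrac{1-\beta^2}2\|u\|^2-\big\langle\tfrac23g-\tfrac16g_-,\delta\big\rangle+\mathcal E,\tag{11}$$
where $\mathcal E=\frac16\langle e,a\rangle+\frac1{12}\langle H_ka,a\rangle+\varrho$.

**The main terms.** Let $\Phi=(1-\beta)\|u\|^2$, so that $\|\delta\|^2\le\Phi\le(1-\beta^2)\|u\|^2$. We use
$$\tfrac23\|g\|\|\delta\|\le\tfrac12\|g\|^2+\tfrac29\|\delta\|^2,\qquad\tfrac16\|g_-\|\|\delta\|\le\tfrac1{12}\|g_-\|^2+\tfrac1{12}\|\delta\|^2.$$
Then (11) gives
$$E_{k+1}-E_k\le-\tfrac13\|g\|^2-\tfrac1{12}\|g_-\|^2-\tfrac16\Phi+\mathcal E.$$

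**The error.** We have $e=\int_0^1\big(H_k-\nabla^2f(y_k-td_k)\big)d_k\,dt$.

If $p\le3$, then $\|e\|\le Mr^{p-1}$ and $\|a\|\le2r$, so $\frac16|\langle e,a\rangle|\le\frac13Mr^p$.

If $p>3$, Lemma A.2 gives $\|e\|\le\frac32\varepsilon r^2$, so $\frac16|\langle e,a\rangle|\le\frac\varepsilon4r^2\|a\|\le\frac\varepsilon4r^4+\frac\varepsilon{16}\|a\|^2$.

In both cases, Lemma A.1 yields
$$\mathcal E\le\varepsilon\|a\|^2+\tfrac\varepsilon4r^4+Mr^p.$$

**Combining the estimates.** Adding the remaining two terms of $V_k$ and using Lemma A.3, we get
$$V_{k+1}-V_k\le-\tfrac7{24}\|g\|^2-\tfrac1{12}\|g_-\|^2-\tfrac16\Phi+46\varepsilon\|a\|^2-\varepsilon r^4+Mr^p.$$
Put $D=\|g\|^2+\|g_-\|^2+\Phi$. Cauchy–Schwarz gives $\|a\|^2\le6D$. Since $r\le\|u\|+\|g\|+\|g_-\|$, it also gives $(1-\beta)r^2\le3D$. Therefore
$$46\varepsilon\|a\|^2\le279\varepsilon D-\varepsilon(1-\beta)r^2\le\tfrac1{24}D-\varepsilon(1-\beta)r^2.$$
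Substituting this proves (6). ∎

## Appendix C. Convergence Rate of Nesterov Momentum

Neither Proposition 4.1 nor the next lemma uses the initialization $x_{-1}=x_0$. We will rely on this in Appendix D.

**Lemma C.1.** *Suppose that Assumption 1.1 and (7) hold, that $\beta_{k+1}\le\bar\beta$, and that $\{f\le\ell\}\subset B_{R/2}$ for some $\ell\in\mathbb R$. If $y_{k-1},y_k\in B_R$ and $V_k\le\ell$, then*
$$y_{k+1}\in B_{0.6R},\qquad V_{k+1}\le V_k-\tfrac\gamma4\|g_k\|^2.$$

*Proof.* By (5), $f(w_k)\le\ell$, so $w_k\in B_{1/2}$. The sublevel set is thus nonempty and compact, and it contains a global minimizer. It follows that $\|\nabla f\|\le\frac32\varepsilon$ and $f-f^*\le\frac98\varepsilon$ on $B_1$.

Since $f>\ell$ on the unit sphere, $\ell-f^*\le\frac98\varepsilon$. Using (5) again gives $\|d_k\|^2\le30\cdot\frac98\varepsilon$, so $\|d_k\|\le0.06$. Hence
$$\|d_{k+1}\|\le\|d_k\|+\|g_{k-1}\|+2\|g_k\|\le0.07,$$
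and $y_{k+1}=w_k+\frac12d_k+d_{k+1}$ has norm at most $0.6$.

We may now apply (6). Since $p=2\theta+4(1-\theta)$, condition (7) gives
$$Mr_k^p\le\varepsilon\big((1-\bar\beta)r_k^2\big)^\theta\big(r_k^4\big)^{1-\theta}\le\varepsilon\big((1-\bar\beta)r_k^2+r_k^4\big).$$
The bracket in (6) is therefore nonpositive. ∎

*Proof of Theorem 4.2.* We have $y_0=x_0\in B_{1/2}$, $m_1=-\beta_1g_0$ and $d_1=-(1+\beta_1)g_0$. As above, $\|\nabla f\|\le\frac32\varepsilon$ on $B_1$, so $y_1\in B_{0.6}$. Moreover,
$$f(w_1)\le f(x_0)-\tfrac{1+\beta_1}2\|g_0\|^2+\tfrac\varepsilon2\|g_0\|^2.$$
By (10) and $\beta_1^2\le\beta_1$,
$$V_1\le f(x_0)-\big(\tfrac12-\tfrac1{24}-45\varepsilon\big)\|g_0\|^2\le f(x_0)-\tfrac14\|g_0\|^2.\tag{12}$$
Apply Lemma C.1 inductively with $\ell=f(x_0)$. All $y_k$ lie in $B_{0.6}$, and
$$f^*\le V_T\le f(x_0)-\tfrac14\sum_{k<T}\|g_k\|^2.$$
This is the first bound in (8). Finally, $x_{k+1}=y_k-g_k\in B_1$ and $\|\nabla f(x_{k+1})\|\le(1+\varepsilon)\|g_k\|$, which gives the second. ∎

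## Appendix D. Nesterov Momentum as a Nonautonomous Dynamical System

### D.1 Proof of Proposition 5.1

Write points of $\mathbb R^3$ as $(\zeta,h)\in\mathbb C\times\mathbb R$, using the real inner product on $\mathbb C$. We call $\zeta$ the wheel and $h$ the clock. All constants in $O(\cdot)$ are absolute, and $N_0$ is taken sufficiently large.

Fix a smooth nondecreasing function $\chi$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Fix a smooth function $\psi:\mathbb C\to[0,1]$ equal to $1$ for $|\zeta|\le1/8$ and to $0$ for $|\zeta|\ge1/4$.

**Step 1: A reference trajectory.** To a smooth curve $X$, associate
$$\begin{aligned}Y(t)&=X(t)+b\big(X(t)-X(t-\omega)\big),\\G(t)&=Y(t)-X(t+\omega)\\&=2X(t)-X(t+\omega)-X(t-\omega)-(1-b)\big(X(t)-X(t-\omega)\big).\end{aligned}$$
The sequence $X(\omega n)$, $n\in\mathbb Z$, obeys (1) at index $n$, with $\gamma=1$ and momentum $b$, exactly when
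$$\nabla F(Y(\omega n))=G(\omega n).\tag{13}$$
Wherever the derivatives of $X$ are $O(1)$, each fixed derivative of $Y-X$ is $O(\omega)$, and each fixed derivative of $G$ is $O(\omega^2)$.

Set
$$\rho=1+b(1-e^{-\omega}),\qquad\lambda=e^\omega/\rho-1=\omega^2+O(\omega^3).$$
The recursion $h_{n+1}=(1+\lambda)\big((1+b)h_n-bh_{n-1}\big)$ has characteristic roots $e^\omega$ and $b/\rho$. Write $b/\rho=e^{-q\omega}$, where $q=1+O(\omega)$. Then $G=-\lambda Y$ for both $X=e^t$ and $X=e^{-qt}$.

Let $h_*=200$. For a small $\eta\in(0,1)$ to be chosen in Step 3, take $X=(X_1,X_2)$ with
$$X_1(t)=\chi(t)e^{it},\qquad X_2(t)=\big(1-\chi(t-4)\big)e^t+\chi(t-4)\big(h_*-e^{-qt}+\eta e^t\big).$$
Denote the components of $Y$ and $G$ accordingly. For the clock,
$$\begin{aligned}Y_2&=\rho e^t,&G_2&=-\lambda Y_2&&(t\le3),\\Y_2&=h_*+\frac{\eta e^{t+\omega}-e^{-q(t+\omega)}}{1+\lambda},\quad&G_2&=-\lambda(Y_2-h_*)&&(t\ge6).\end{aligned}\tag{14}$$
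Since $h_*>e^5+1$, the derivative $X_2'$ is at least a positive absolute constant on $[2,7]$. The same is true of $Y_2'=X_2'+O(\omega)$. Thus $Y_2$ is an increasing diffeomorphism from $\mathbb R$ onto $(0,\infty)$. For all small $\eta$, the difference $h_*-Y_2(6)$ is at least a positive absolute constant.

For the wheel, $Y_1=G_1=0$ when $t\le-1$. When $t\ge2$,
$$Y_1=\sigma e^{it},\qquad G_1=\big(\omega^2+O(\omega^3)\big)e^{it},\qquad G_1-\lambda Y_1=\kappa e^{it},\tag{15}$$
with complex constants $\sigma=1+O(\omega)$ and $\kappa=O(\omega^3)$. These estimates use $1-b\le\omega^2$.

**Step 2: The objective.** Define $U_0$ by $U_0(0)=0$, by $U_0'(h)=-\lambda h$ for $h\le0$, and by $U_0'(Y_2(t))=G_2(t)$. By (14), $U_0$ is smooth, and it is quadratic on each side of $[Y_2(3),Y_2(6)]$. On that interval, the lower bound on $Y_2'$ and the chain rule show that its derivatives of orders one to four are $O(\omega^2)$.

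Fix a smooth function $W\ge0$ that vanishes for $|h|\le h_*+2$ and equals $h^2$ for large $|h|$. Put $U=U_0+\lambda W$.

Let $\zeta_n=\sigma e^{i\omega n}$, and define the ripple
$$S(\zeta)=\sum_{n=0}^{N-1}\psi\Big(\frac{\zeta-\zeta_n}\omega\Big)\big\langle\kappa e^{i\omega n},\zeta-\zeta_n\big\rangle.$$
The summands have disjoint supports. Hence $S(\zeta_n)=0$, and $\nabla S=\kappa e^{i\omega n}$ within distance $\omega/8$ of $\zeta_n$. Also $\|\nabla^lS\|=O(\omega^{4-l})$ for $0\le l\le4$.

Finally, let
$$Q(t)=\big(1-\chi(t-2)\big)\big(G_1(t)-\lambda Y_1(t)\big),\qquad P(t)=\int_{-\infty}^t\langle Q(s),Y_1'(s)\rangle\,ds.$$
For $h>0$, write $t=Y_2^{-1}(h)$ and set
$$F(\zeta,h)=\tfrac\lambda2|\zeta|^2+U(h)+\chi(t-2)S(\zeta)+\psi(\zeta/16)\langle Q(t),\zeta-Y_1(t)\rangle+P(t).$$
The last three terms vanish for $t\le-1$, and we extend them by zero to $h\le0$. They vary with $h$ only for $t\in[-1,3]$, where $t=\log(h/\rho)$ has bounded derivatives. Thus $F$ is smooth and satisfies (9), with $F(0)=0$ and $\nabla F(0)=0$.

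We also have $F(x)\ge\frac\lambda4\|x\|^2-O(\lambda)$, while $F=O(\lambda)$ on $B_1$. For $x_0\in B_1$, the set $\{F\le F(x_0)\}$ therefore lies in a ball of absolute radius.

To check (13), let $t=\omega n$ and suppose that $Y_2(t)\le h_*+2$. We have $|Y_1(t)|<2$, so the factor $\psi(\zeta/16)$ equals one near $Y_1(t)$. If $\chi(t-2)$ or its derivative is nonzero, then $Y_1(t)=\zeta_n$. Consequently, at $Y(t)$,
$$\nabla_\zeta F=\lambda Y_1+\chi(t-2)(G_1-\lambda Y_1)+Q=G_1,$$
$$\partial_hF=G_2+\frac{-\langle Q,Y_1'\rangle+P'}{Y_2'}=G_2.$$
So the reference trajectory is a run of the method as long as $Y_2\le h_*+2$.

In the region $h>h_*$, the wheel and the clock are decoupled:
$$F(\zeta,h)=\tfrac\lambda2|\zeta|^2+S(\zeta)+U(h)+\text{const}.\tag{16}$$

**Step 3: Trapping the clock.** The function $U$ satisfies Assumption 1.1 with $p=4$ and $L,M=O(\omega^2)$. There is an absolute $R_1\ge2h_*$ such that $\{U\le U(h_*)\}\subset[-R_1/2,R_1/2]$. For large $N_0$, condition (7) holds for $U$ with $R=R_1$ and $\gamma=\bar\beta=1$.

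Let $V$ be the potential (4) for $U$, viewed as a function of two consecutive gradient locations. Define the open set
$$\mathcal T=\big\{(y_-,y)\in(h_*,R_1)^2:\ V(y_-,y)<U(h_*)\big\}.$$

This set is forward invariant for every choice of momentum in $[0,1]$. Indeed, Lemma C.1 keeps the next point in $(-R_1,R_1)$ and keeps the potential below $U(h_*)$. Suppose that $h_*$ belonged to the closed segment joining two consecutive points, with midpoint $w$ and difference $d$. Since $U'(h_*)=0$, we would have $U(w)\ge U(h_*)-\frac\varepsilon8d^2$. By (5), this would imply $V\ge U(h_*)$, a contradiction.

We next choose $\eta$ so that the reference clock enters $\mathcal T$. Write $V_n=V\big(Y_2(\omega(n-1)),Y_2(\omega n)\big)$. Let $n_1$ be the first index with $Y_2(\omega n_1)\ge h_*+1$. By (14), $Y_2(\omega(n_1+1))\le h_*+2$.

Let $n_0=\lceil\log(1/\eta)/(2\omega)\rceil$. As $\eta\to0$ with $\omega$ and $b$ fixed, both arguments of $V_{n_0}$ tend to $h_*$. Near $h_*$ we have $U(h)-U(h_*)=-\frac\lambda2(h-h_*)^2$, independently of $\eta$. Thus $V_{n_0}-U(h_*)\to0$, and $n_0<n_1$ for small $\eta$.

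The bracket in (6) is nonpositive for $U$, and the gradient at index $n_1$ has modulus at least $\lambda$. Therefore
$$V_{n_1+1}\le V_{n_0}-\lambda^2/4<U(h_*)$$
for sufficiently small $\eta$. Fix such an $\eta$. The function $F$ is now fixed and depends only on $N$ and $b$.

**Step 4: Stability of the wheel.** Consider a run whose gradient location lies in the region (16). Let $\xi_k$ be the wheel coordinate of $x_k$. Match time $k$ with a reference index $n$, keeping $k-n$ fixed, and put $z_k=\xi_k-e^{i\omega n}$. The wheel coordinate of $y_k$ differs from $\zeta_n$ by
$$\hat z_k=z_k+\beta_k(z_k-z_{k-1})+(\beta_k-b)(1-e^{-i\omega})e^{i\omega n}.$$
Whenever $|\hat z_k|\le\omega/8$, we have
$$\nabla_\zeta F(y_k)=(\lambda\sigma+\kappa)e^{i\omega n}+\lambda\hat z_k,\qquad z_{k+1}=(1-\lambda)\hat z_k.\tag{17}$$

For $\beta_k=b$, this recursion has characteristic polynomial
$$s^2-(1-\lambda)(1+b)s+(1-\lambda)b.$$
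The polynomial is positive at $s=\pm1$, and its constant term lies in $(0,1)$. Both roots are therefore inside the open unit disc. Hence, with $Z_k=(z_k,z_{k-1})$, there are a norm $\|\cdot\|_*$ on $\mathbb C^2$ and constants $\vartheta<1$ and $C'$, depending on $N$ and $b$, such that
$$\|Z_{k+1}\|_*\le\vartheta\|Z_k\|_*+C'|\beta_k-b|\,(1+\|Z_k\|_*)$$
whenever $|\hat z_k|\le\omega/8$. Choosing first $\delta_1>0$ and then $\delta_2>0$ small, we obtain
$$\|Z_k\|_*<\delta_1,\ \ |\beta_k-b|\le\delta_2\quad\Longrightarrow\quad|\hat z_k|\le\omega/8,\ \ \|Z_{k+1}\|_*<\delta_1.\tag{18}$$

**Step 5: Starting from rest.** Let $\beta_k\to b$. For $0<h\le e^{-1}$, we have $F=\frac\lambda2(|\zeta|^2-h^2)$. While a run from $(0,h_0)$ stays in this region, it has $x_k=(0,h_k)$ with
$$h_{k+1}=(1+\lambda)\big(h_k+\beta_k(h_k-h_{k-1})\big),\qquad h_{-1}=h_0>0.$$
The solution of this linear recursion is increasing. Its ratios $s_k=h_{k-1}/h_k\in(0,1]$ do not depend on $h_0$ and satisfy
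$$s_{k+1}=\frac1{(1+\lambda)\big(1+\beta_k(1-s_k)\big)}.$$
The right side is $(1+\lambda)^{-1}$-Lipschitz in $s_k$ and $1$-Lipschitz in $\beta_k$. When $\beta_k=b$, it has the fixed point $e^{-\omega}$. Thus $s_k\to e^{-\omega}$.

Given $K$, choose $h_0$ so that $h_K=e^{-2\pi}$. All gradient locations before time $K$ then lie in the quadratic region. As $K\to\infty$, the state $(x_{K-1},x_K)$ tends to the reference state at indices $(-N-1,-N)$, and $\sup_{k\ge K}|\beta_k-b|\to0$.

Only a fixed number of steps separates the reference indices $-N$ and $n_1+1$. By continuity, for large $K$ the following hold at time $k=K+N+n_1+1$:

- the clock coordinates of $(y_{k-1},y_k)$ form a pair in $\mathcal T$;
- $\|Z_k\|_*<\delta_1$;
- $|\beta_l-b|\le\delta_2$ for all $l\ge k$.

Fix such a $K$. The first two conditions are open in $x_0$, so they hold on a nonempty open subset of $B_1$. By (16), Step 3 and (18), they persist at all later times. After shrinking this open set if necessary, each entire run lies in a ball of absolute radius. Choose $R_0$ so that $B_{R_0/2}$ contains this ball and the sublevel sets from Step 2.

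Finally, (15) and (17) give $\|\nabla F(y_k)\|\ge\omega^2-O(\omega^3)$ for all large $k$. By (9), $\|\nabla F(x_{k+1})\|\ge(1-C_0\omega^2)\|\nabla F(y_k)\|$. Both norms are eventually at least $\omega^2/2$. ∎

### D.2 Proof of Theorem 5.2

For the first statement, take $c=\varepsilon/2$. If the second term attains the maximum in (2), apply Theorem 4.2 directly. Otherwise, apply it with $p=2$ and $M=2L$, for which Assumption 1.1 also holds.

For the second statement, we first record a rescaling. By (9),
$$\|\nabla^jF(x)-\nabla^jF(y)\|\le C_0\omega^{4-j}\min\{2,\|x-y\|/\omega\}\le2C_0\omega^{2\theta}\|x-y\|^{p-j}.$$
Let $C_1=2C_0R_0^2$ and
$$f(x)=\frac{R^2}{\gamma R_0^2}F\Big(\frac{R_0x}R\Big).$$
Runs on $f$ with learning rate $\gamma$ are the runs on $F$ with learning rate one, multiplied by $R/R_0$. Both assumptions hold at the rescaled initial points provided that
$$C_1\omega^2\le\gamma L,\qquad C_1\omega^{2\theta}\le\gamma\Lambda.\tag{19}$$
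The gradient norms along these runs are eventually at least $R\omega^2/(2R_0\gamma)$.

Put $\mu=1-\bar\beta$, $\omega_0=2\pi/N_0$ and $C=\max\{4C_1,3/\omega_0^2\}$. Suppose that $\gamma\ge C\gamma_*$.

If $\gamma L\ge3$, take $f=\frac L2\|x\|^2$ and $0<\|x_0\|<R/2$. By induction, successive iterates point in opposite directions and $\|x_{k+1}\|\ge2\|y_k\|\ge2\|x_k\|$. The gradients diverge.

If $\gamma L<3$, the inequality $\gamma\ge C\gamma_*$ implies
$$\gamma L\ge C\mu,\qquad\gamma\Lambda\ge C\mu^\theta,\qquad\mu<\omega_0^2.$$
When $\mu>0$, choose $N\ge N_0$ with $\mu\le\omega^2\le4\mu$. Then (19) holds. When $\mu=0$, it holds for all large $N$; for $\theta=0$, this uses $\gamma\Lambda\ge C$. In either case, apply Proposition 5.1 with $b=\bar\beta$. ∎

### D.3 Proof of Corollary 5.3

Take the function in Proposition 5.1 with $b=1$. Multiply it by a fixed smooth cutoff that is supported in the interior of $B_{R_0}$ and equals one near $B_{R_0/2}$. Call the result $\phi_\omega$. This does not change the runs in that proposition.

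Since $F(0)=0$ and $\nabla F(0)=0$, the derivatives of $\phi_\omega$ of orders zero to three are $O(\omega)$, and its fourth derivative is $O(1)$. Its $C^{3,\nu}$ norm is therefore $O(\omega^{1-\nu})$.

Enumerate the positive rationals as $\gamma_1,\gamma_2,\dots$, and choose disjoint balls $c_n+\tau_nB_{R_0}$ inside $B_1$. Let $f_0$ be smooth, zero on $B_1$, and equal to $\|x\|^2$ for large $\|x\|$. Define
$$f(x)=f_0(x)+\sum_{n\ge1}\frac{\tau_n^2}{\gamma_n}\phi_{\omega_n}\Big(\frac{x-c_n}{\tau_n}\Big).$$
Choose $\omega_n$ so small that the $n$th summand has $C^{3,n/(n+1)}$ norm at most $2^{-n}$. The series then converges in $C^{3,\nu}$ for every $\nu<1$. In the $n$th ball, the method with learning rate $\gamma_n$ reproduces the runs of Proposition 5.1, up to translation and scaling. ∎

## Appendix E. Residual Gradient of Bounded Runs

*Proof of Theorem 6.1.* For the upper bound, use the normalization of Appendix A. The bracket in (6) is at most $Mr_k^p-\varepsilon r_k^4$. This is positive only if $r_k<(M/\varepsilon)^{1/(4-p)}$, so it never exceeds
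$$M(M/\varepsilon)^{p/(4-p)}=\varepsilon(M/\varepsilon)^{2/\theta}.$$
The proof of (12) used only $L,M\le\varepsilon$ and the two assumptions. Summing (6), and using (12) and $V_T\ge f^*$, gives
$$\frac14\sum_{k<T}\|g_k\|^2\le\Delta+T\varepsilon(M/\varepsilon)^{2/\theta}.$$
Since $4\varepsilon\le1$, undoing the normalization proves the upper bound.

For the lower bound, let $C_2=\max\{C_1,\omega_0^{-2}\}$. Since $\gamma\Lambda\le1$ and $1/\theta\ge1$, there is an $N\ge N_0$ with
$$\omega^2\le(\gamma\Lambda/C_2)^{1/\theta}\le4\omega^2.$$
Then $C_1\omega^2\le C_1\omega^{2\theta}\le\gamma\Lambda\le\gamma L$, so (19) holds. Use the rescaled objective of Appendix D.2 with $b=1$. Its runs stay in $B_R$ and eventually satisfy
$$\|\nabla f(y_k)\|\ge\frac{R}{8R_0\gamma}\Big(\frac{\gamma\Lambda}{C_2}\Big)^{1/\theta}\ge\frac R\gamma\Big(\frac{\gamma\Lambda}{8R_0C_2}\Big)^{1/\theta}.$$
This proves the claim with $c'=1/(8R_0C_2)$. ∎
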